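# Minimax Kernel Quantile Learning with Random Features at Every Smoothness Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make kernel quantile regression (KQR-RF) affordable on large samples. Under a source exponent $r\in(0,1]$ and a capacity exponent $\gamma\in[0,1]$, its best known excess risk bound is $n^{-2r/(2r+\gamma)}\log^2 n$, and this bound requires $2r+\gamma\ge1$. We remove the logarithm and determine the minimax excess risk, up to constants, for every pair $(r,\gamma)$. The classical rate persists when $2r+\gamma\ge1$ or $2r<\gamma$. It becomes $n^{-(1+2r-\gamma)/2}$ when $\gamma<2r<1-\gamma$, and $\sqrt{\log n/n}$ when $2r=\gamma<1/2$. For $\gamma>0$, KQR-RF is minimax optimal if and only if $2r+\gamma\ge1$, and we find its exact rate below this threshold. There, a leverage-dependent transformation of the same random features restores optimality. We need no embedding condition, no bound on the target and no moment of the noise.

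## 1 Introduction

Kernel estimators are flexible, but they work with an $n\times n$ Gram matrix. Random features (Rahimi & Recht, 2007) replace the kernel by an average of $M$ rank-one kernels, which leaves a linear problem in dimension $M$. For the square loss, Rudi & Rosasco (2017) showed that this can preserve the rate $n^{-2r/(2r+\gamma)}$ of Caponnetto & De Vito (2007).

Wang & Feng (2024) carried this theory over to quantile regression. They included the agnostic setting $r<1/2$, in which the target may lie outside the reproducing kernel Hilbert space. Their bound has an extra factor $\log^2n$ and stops at the line $2r+\gamma=1$. For a kernel with quickly decaying eigenvalues, most of the agnostic setting lies beyond that line. *What is the optimal excess quantile risk for an arbitrary pair $(r,\gamma)$, and can random features attain it?*

This paper answers both questions under the same assumptions.

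### 1.1 Our Contributions

**Minimax rates on the whole parameter range.** The minimax excess risk has order

$$
\varepsilon_n=\begin{cases}
n^{-\frac{1+2r-\gamma}{2}}, & \gamma<2r<1-\gamma,\\[2pt]
\sqrt{\log n/n}, & 2r=\gamma<1/2,\\[2pt]
n^{-\frac{2r}{2r+\gamma}}, & \text{otherwise.}
\end{cases}\tag{1}
$$

When $2r+\gamma<1$, a new random feature estimator attains it by solving one convex program in dimension $M$ (Theorems 3.10 and 3.11).

**Exact rates for KQR-RF.** The original estimator attains (1), with no logarithm, when $2r+\gamma\ge1$. When $2r+\gamma<1$ it attains the polynomially slower rate $n^{-2r(2-\gamma)/(1+2r)}$. For $\gamma>0$, no tuning improves this rate (Theorems 3.8 and 3.11).

**Sharp feature counts in the agnostic setting.** For $r\le1/2$, order $\varepsilon_n^{-\alpha/(2r)}$ features are sufficient and, in the worst case, necessary. Here $\alpha$ is the compatibility exponent of Assumption 3.5.

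**An oracle inequality for every penalty level.** Both upper bounds follow from Proposition A.3. It accounts for the fact that the excess check risk grows only linearly far from the target.

### 1.2 Related Work

**Random features.** Bach (2017) and Li et al. (2021) studied Lipschitz losses and leverage score sampling for realizable targets. Chang et al. (2026) treated a smoothed check loss for $r\in[1/2,1]$. Defilippis et al. (2024) obtained sharp square loss results under concentration assumptions on the eigenfunctions.

**Agnostic kernel learning.** For the square loss, the condition $2r+\gamma\ge1$ can be relaxed by assuming an embedding into $L^\infty$ (Fischer & Steinwart, 2020; Zhang et al., 2023). Wang (2026) did this for random features. For the check loss, Steinwart & Christmann (2011) analyzed clipped kernel estimators with bounded responses.

**Leverage corrections and localization.** Shrinking predictions at points of high leverage is an idea of Forster & Warmuth (2002), developed further by Mourtada et al. (2021). We use a multiscale version of it, together with their exchangeability argument. Huber-type metrics for quantile regression appear in Madrid Padilla & Chatterjee (2022). We also use offset complexities (Liang et al., 2015) and localization by convexity (Chinot et al., 2020). Lemma A.4 adapts the Jensen recursion used by Chen et al. (2025) for randomly pivoted Cholesky.

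## 2 Methodology

### 2.1 Preambles

Let $D=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge2$, be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$. Fix $\tau\in(0,1)$, let $\rho_\tau(z)=z(\tau-\mathbf 1\{z\le0\})$ be the check loss, and let $f^*$ be the conditional $\tau$-quantile. The excess risk is

$$
\Delta(f)=\mathbb E_{x,y}\big[\rho_\tau(y-f(x))-\rho_\tau(y-f^*(x))\big].
$$

It is finite whenever $f-f^*$ is integrable, whatever the tails of $y$.

### 2.2 KQR with Random Features

Let $K(x,x')=\int\phi(x,\omega)\phi(x',\omega)\,d\pi(\omega)$. Draw $\omega_1,\dots,\omega_M$ i.i.d. from $\pi$, independently of $D$, and set $\phi_M(x)=M^{-1/2}(\phi(x,\omega_i))_{i\le M}$. The KQR-RF estimator is $f_{M,D,\lambda}=\hat u_\lambda^\top\phi_M$, where

$$
\hat u_\lambda=\arg\min_{u\in\mathbb R^M}\ \frac1n\sum_{i=1}^n\rho_\tau\big(y_i-u^\top\phi_M(x_i)\big)+\lambda\|u\|^2 .
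$$

### 2.3 KQR with Tempered Random Features

Suppose that $2r+\gamma<1$ and $|\phi|\le\kappa$. We use the first $m=\lfloor n/2\rfloor$ covariates to transform the features. Put

$$
\hat C=\frac1m\sum_{i\le m}\phi_M(x_i)\phi_M(x_i)^\top,\qquad t_k=\frac{2^{-k}\kappa^2}{m},\qquad \ell_k(x)=\frac1m\phi_M(x)^\top(\hat C+t_k)^{-1}\phi_M(x).
$$

The leverage $\ell_k(x)$ is nondecreasing in $k$, and $\ell_0(x)\le1$. Let $\bar k$ be the smallest $k\ge0$ with $t_k^{2r}\le\varepsilon_n$. The *tempered features* are

$$
\psi(x)=\hat C^{\,r+1/2}(\hat C+t_{k(x)})^{-1}\phi_M(x),\qquad k(x)=\max\{k\le\bar k:\ \ell_k(x)\le1\}.\tag{2}
$$

Thus each point is represented at the finest scale on which its leverage is at most one. The estimator, KQR-TRF, is $f^{\rm T}_{M,D}=\hat v^\top\psi$, where

$$
\hat v=\arg\min_{v\in\mathbb R^M}\ \frac1{n-m}\sum_{i>m}\rho_\tau\big(y_i-v^\top\psi(x_i)\big)+\varepsilon_n\|v\|^2 .
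$$

It uses $r$, $\gamma$ and $\kappa$, but not $\rho_{\mathcal X}$. After one eigendecomposition of $\hat C$, evaluating $\psi$ costs $O(M^2+M\log n)$.

## 3 Theoretical Guarantee

We first give the assumptions and recall the existing bound. We then sharpen that bound and pass to the range $2r+\gamma<1$. The proofs are in the appendices.

**Definition 3.1 (Operators and effective dimensions).** Write $\phi_\omega=\phi(\cdot,\omega)$. On $L^2(\rho_{\mathcal X})$, let $L=\mathbb E[\phi_\omega\otimes\phi_\omega]$ and $L_M=M^{-1}\sum_i\phi_{\omega_i}\otimes\phi_{\omega_i}$. For a positive trace-class operator $A$, let $d_t(A)=\operatorname{Tr}[A(A+t)^{-1}]$. Set

$$
\mathcal N(t)=d_t(L),\quad \mathcal N_M(t)=d_t(L_M),\quad l_t(\omega)=\|(L+t)^{-1/2}\phi_\omega\|_\rho^2,\quad \mathcal N_\infty(t)=\sup_\omega l_t(\omega).
$$

**Assumption 3.2 (Bounded features).** The map $\phi$ is measurable, $|\phi|\le\kappa$ for some $\kappa\ge1$, and $L^2(\rho_{\mathcal X})$ is separable.

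**Assumption 3.3 (Source condition).** We have $f^*=L^rh$ with $\|h\|_\rho\le R$ and $r\in(0,1]$.

**Assumption 3.4 (Capacity condition).** For some $\gamma\in[0,1]$, $\mathcal N(t)\le Q^2t^{-\gamma}$ for all $t>0$.

**Assumption 3.5 (Compatibility condition).** For some positive $\alpha\in[\gamma,1]$, $\mathcal N_\infty(t)\le Ft^{-\alpha}$ for all $t>0$.

This assumption is automatic with $\alpha=1$ and $F=\kappa^2$. Taking $\alpha\ge\gamma$ loses nothing, because $\mathcal N(t)=\mathbb El_t(\omega)\le\mathcal N_\infty(t)$. We leave out $\alpha=0$, which forces $L$ to have finite rank.

**Assumption 3.6 (Self-calibration).** There are $c_1,c_2>0$ such that, for almost every $x$ and all $z\in\mathbb R$,

$$
c_2\min\{|z|,1\}\le\big|\mathbb P(y\le f^*(x)+z\mid x)-\tau\big|\le c_1\min\{|z|,1\}.
$$

After a change of constants, this follows from Assumption 3.6 of Wang & Feng (2024).

Let $\mathcal P$ be the class of all problems $(\mathcal X,\rho,\phi,\pi)$ that satisfy Assumptions 3.2–3.6 with given parameters. The constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these parameters and on $\tau$. Put

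$$
\beta=\alpha+(2r-1)_+(1+\gamma-\alpha),\qquad
\lambda_n=\begin{cases}n^{-\frac1{2r+\gamma}},&2r+\gamma\ge1,\\ n^{-\frac{2-\gamma}{1+2r}},&2r+\gamma<1.\end{cases}
$$

### 3.1 Existing Learning Rates for KQR-RF

**Theorem 3.7 (Excess risk bound in Theorem 3.13 of Wang & Feng, 2024).** Under the assumptions of that paper, let $2r+\gamma\ge1$ and $M\gtrsim\lambda_n^{-\beta}$. For large $n$, with probability close to one, $\Delta(f_{M,D,\lambda_n})=O(n^{-2r/(2r+\gamma)}\log^2n)$.

We quote this result for comparison only. Our proofs do not use it.

### 3.2 Sharper Learning Rates for KQR-RF

**Theorem 3.8 (KQR-RF for all $r$ and $\gamma$).** Let Assumptions 3.2–3.6 hold, let $\delta\in(0,1)$, and put $s=\log(8/\delta)$. If $M\ge Cs\lambda_n^{-\beta}$, then with probability at least $1-\delta$,

$$
\Delta(f_{M,D,\lambda_n})\le Cs^2\lambda_n^{2r}=Cs^2\begin{cases}n^{-\frac{2r}{2r+\gamma}},&2r+\gamma\ge1,\\ n^{-\frac{2r(2-\gamma)}{1+2r}},&2r+\gamma<1.\end{cases}
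$$

If $r\ge1/2$, then on the same event $\|f_{M,D,\lambda_n}-f^*\|_\rho^2\le Cs^3n^{-2r/(2r+\gamma)}$.

At a fixed confidence level, neither the rate nor the feature count contains a factor $\log n$.

**Remark 3.9.** Wang & Feng (2024) also state their bound for the squared $L^2$ error. For $r<1/2$, that version cannot hold uniformly over $\mathcal P$.

To see this, let $\phi(x,\omega)=\mathbf 1\{x=1\}$, $\mathbb P(x=1)=p$ and $f^*=p^{r-1/2}\mathbf 1\{x=1\}$. Take Gaussian noise with $\tau$-quantile zero, and choose $p^{3/2-r}=\lambda/2$. The first-order condition gives $2\lambda|f_{M,D,\lambda}(1)|\le\hat p$, where $\hat p$ is the empirical frequency of $x=1$. With probability at least $1/2$ we have $\hat p\le2p$, and then

$$
\|f_{M,D,\lambda}-f^*\|_\rho^2\ge p^{2r}/4\asymp\lambda^{4r/(3-2r)}\gg\lambda^{2r}.
$$

We therefore use the excess risk in the agnostic setting.

### 3.3 Refined Analysis: Beyond $2r+\gamma\ge1$

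**Theorem 3.10 (Tempered features).** Let Assumptions 3.2–3.6 hold with $2r+\gamma<1$. If $M\ge C\varepsilon_n^{-\alpha/(2r)}$, then

$$
\mathbb E\,\Delta(f^{\rm T}_{M,D})\le C\varepsilon_n .
$$

The next theorem shows that Theorems 3.8 and 3.10 are both sharp.

**Theorem 3.11 (Lower bounds).** Let $R,c_1\ge1$ and $Q^2,F\ge2$, and let $c_2$ be sufficiently small in terms of $\tau$. The following statements hold for all large $n$.

(a) For every estimator $\hat f$, even one that knows $\phi$, $\pi$ and $\rho_{\mathcal X}$, some problem in $\mathcal P$ satisfies $\mathbb P(\Delta(\hat f)\ge c\varepsilon_n)\ge1/32$. If $2r+\gamma<1$, the same statement holds for the event $\|\hat f-f^*\|_\rho^2\ge cn^{-2r}$.

(b) For every $M$, there is a problem in $\mathcal P$ on which, with probability at least $1/2$, all predictors of the form $x\mapsto v(x)^\top\phi_M(x)$ have excess risk at least $cM^{-2r/\alpha}$.

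(c) Let $\gamma>0$ and $2r+\gamma<1$. For every $M$, some problem in $\mathcal P$ satisfies

$$
\mathbb P\Big(\inf_{\lambda>0}\Delta(f_{M,D,\lambda})\ge c\,n^{-\frac{2r(2-\gamma)}{1+2r}}\Big)\ge\frac12 .
$$

Part (b) covers both estimators of Section 2, and part (c) covers data-driven choices of $\lambda$. The rate in (c) is polynomially slower than $\varepsilon_n$, because

$$
\frac{2r}{2r+\gamma}-\frac{2r(2-\gamma)}{1+2r}=\frac{2r(1-\gamma)(1-2r-\gamma)}{(2r+\gamma)(1+2r)},\qquad
\frac{1+2r-\gamma}{2}-\frac{2r(2-\gamma)}{1+2r}=\frac{(1-2r)(1-2r-\gamma)}{2(1+2r)} .
$$

For $\alpha=1$, Theorem 3.10 needs more than $n$ features. A multiscale form of leverage score sampling lowers this number.

**Corollary 3.12 (Benign case).** Let $\gamma>0$, and let $w_k\propto2^{-k\gamma/2}$, $k\ge0$, sum to one. Draw $\omega$ from $q\,d\pi$ and use the features $\phi/\sqrt q$, where

$$
q(\omega)=\frac12+\frac12\sum_{k\ge0}w_k\frac{l_{2^k\lambda}(\omega)}{\mathcal N(2^k\lambda)} .
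$$

Take $\lambda=\lambda_n$ for KQR-RF and $\lambda=t_{\bar k}$ for KQR-TRF, with $\kappa$ replaced by $\sqrt2\kappa$. Then Theorems 3.8 and 3.10 hold with $\alpha=\gamma$, without Assumption 3.5. In particular, $O(n^{\gamma/(2r+\gamma)})$ features attain the minimax rate for every $r\le1/2$.

As with other population leverage schemes, $q$ depends on $L$.

### 3.4 Extension to Lipschitz Loss

The upper bounds use three properties of the check loss: convexity, the Lipschitz property and the comparison (4) below. Theorems 3.8 and 3.10 therefore hold for every convex 1-Lipschitz loss whose excess risk satisfies (4).

## 4 Comparisons to Related Work

| Method | Loss | Range | Rate |
|---|---|---|---|
| Rudi & Rosasco (2017) | square | $r\ge1/2$ | $n^{-2r/(2r+\gamma)}$ |
| Wang (2026) | square | $2r+\gamma>$ embedding index | $n^{-2r/(2r+\gamma)}$ |
| Wang & Feng (2024) | check | $2r+\gamma\ge1$ | $n^{-2r/(2r+\gamma)}\log^2n$ |
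| **KQR-RF (Theorem 3.8)** | check | $2r+\gamma\ge1$ | $n^{-2r/(2r+\gamma)}$ |
| **KQR-RF (Theorem 3.8)** | check | $2r+\gamma<1$ | $n^{-2r(2-\gamma)/(1+2r)}$ |
| **KQR-TRF (Theorem 3.10)** | check | $2r+\gamma<1$ | $\varepsilon_n$ |

**Compared to $L^2$ theory.** When $2r+\gamma<1$, no estimator has worst-case squared $L^2$ error of smaller order than $n^{-2r}$. Both of our excess risk rates are polynomially faster, so neither can be deduced from an $L^2$ bound. For example, take $r=\gamma=1/4$. The $L^2$ exponent is at most $1/2$, the KQR-RF exponent is $7/12$, and the minimax exponent is $5/8$. The classical formula would give $2/3$.

**Origin of the new phase.** The capacity condition allows $t^{-\gamma}$ eigenfunctions with eigenvalue $t\le1/n$, each supported on a set of mass about $1/n$. A constant fraction of these sets is never observed. The source condition allows the target to have $L^1$ mass $(t^{2r-\gamma}/n)^{1/2}$ on them. This quantity increases with $t$ when $2r>\gamma$ and decreases when $2r<\gamma$. When $2r=\gamma$, all scales contribute equally, which produces the factor $\sqrt{\log n}$.

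**Proof sketch.** Gaussian integration by parts expresses the local complexity through an inverse Hessian. The curvature lost at large residuals is controlled by the risk itself, so it can be absorbed without a logarithm. For tempered features, a single weighted sum of leverages controls both the approximation error and the effective dimension.

## 5 Conclusion

We determined the minimax excess quantile risk for all source and capacity exponents, and attained it with random features. For $\gamma>0$, the line $2r+\gamma=1$ is the exact limit of optimality for ordinary KQR-RF.

The lower bounds are worst-case statements: the hard problem depends on $n$, and the new phase uses targets that are not uniformly bounded. We have not addressed adaptation to $r$ and $\gamma$, or the optimal number of features for $r>1/2$.

## Appendix A. Proofs of the Learning Rates

### A.1 Calibration and Effective Dimensions

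Let $H(z)=\sqrt{1+z^2}-1$ and $\mathsf H(g)=\mathbb E_xH(g(x))$. The function $H$ is convex and 1-Lipschitz, and $H''=(1+H)^{-3}$. Since $H(z)=z^2/(1+\sqrt{1+z^2})$, we have

$$
\frac{z^2}{2+|z|}\le H(z)\le\min\{z^2,|z|\},\qquad H(z+z')\le2H(z)+2H(z'),\qquad 0\le1-H''\le3H.\tag{3}
$$

By Fubini's theorem,

$$
\Delta(f)=\mathbb E_x\int_0^{f(x)-f^*(x)}\big[\mathbb P(y\le f^*(x)+z\mid x)-\tau\big]dz .
$$

Also $|H'(z)|\le\min\{|z|,1\}\le\sqrt2|H'(z)|$. Assumption 3.6 therefore gives

$$
c_2\,\mathsf H(f-f^*)\le\Delta(f)\le\sqrt2c_1\,\mathsf H(f-f^*).\tag{4}
$$

For a bounded map $\psi:\mathcal X\to\mathbb R^M$, write $\Sigma_\psi=\mathbb E_x[\psi\psi^\top]$ and $\mathcal N_\psi(t)=d_t(\Sigma_\psi)$. Let $S_Mu=u^\top\phi_M$ and $C_M=S_M^*S_M=\Sigma_{\phi_M}$. Then $L_M=S_MS_M^*$ and $\mathcal N_M(t)=d_t(C_M)$.

**Lemma A.1.** The functional $d_t$ is monotone and concave. Moreover, for any matrix $G$,

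$$
\mathcal N_{\psi+\chi}(t)\le2\mathcal N_\psi(t)+\frac2t\mathbb E_x\|\chi\|^2,\qquad \mathcal N_{G\psi}(t)\le\mathcal N_\psi\big(t/\|G\|^2\big),\qquad \mathcal N_M(t)\le\mathcal N(t)+\frac1M\sum_il_t(\omega_i).
$$

*Proof.* Completing the square shows that

$$
d_t(A)=\min_T\big\{\|T\|_{HS}^2+t^{-1}\operatorname{Tr}[(I-T)A(I-T)^*]\big\},
$$

with minimizer $T=A(A+t)^{-1}$. This gives monotonicity and concavity.

For the first inequality, use $\Sigma_{\psi+\chi}\preceq2\Sigma_\psi+2\Sigma_\chi$ and insert the minimizer for $\Sigma_\psi$. For the second, $G\Sigma_\psi G^\top$ has the same nonzero eigenvalues as $\Sigma_\psi^{1/2}G^\top G\Sigma_\psi^{1/2}\preceq\|G\|^2\Sigma_\psi$. For the third, insert the minimizer for $L$ and use $t\|(L+t)^{-1}\phi_\omega\|_\rho^2\le l_t(\omega)$. ∎

### A.2 An Oracle Inequality

In this subsection, $\psi$ is any fixed map with $\|\psi(x)\|\le b$. Write $f_v=v^\top\psi$, and let $P_n$ and $P$ denote the empirical and population means. Fix $\nu>0$ and $t\ge\max\{\nu,b^2/n\}$, and put

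$$
J(v)=\mathsf H(f_v)+\nu\|v\|^2,\qquad \mathcal V=\frac{t\,\mathcal N_\psi(t)}{\nu n},\qquad \mathcal R(\theta)=\mathbb E\sup_{J(v)\le\theta}\frac1n\sum_i\sigma_if_v(x_i).
$$

Here the $\sigma_i$ are independent random signs.

**Lemma A.2.** For all $\theta>0$ and $a\in(0,1/6]$, we have $\mathcal R(\theta)\le3a\theta+6a^{-3}\mathcal V$.

*Proof.* Let $g_i$ be independent standard Gaussians, and put

$$
\xi=\frac1n\sum_ig_i\psi(x_i),\qquad \hat J_z(v)=P_nH(f_v)+z\|v\|^2,\qquad t'=2t/a^2 .
$$

Condition on the covariates, and let $\tilde v$ maximize $\langle v,\xi\rangle-a\hat J_{t'}(v)$. The Hessian of $\hat J_{t'}$ is $\hat\Sigma_v+2t'$, where

$$
\hat\Sigma_v=P_n[H''(f_v)\psi\psi^\top]\preceq\hat\Sigma:=P_n[\psi\psi^\top].
$$

Differentiating the equation $a\nabla\hat J_{t'}(\tilde v)=\xi$ gives

$$
\frac{\partial\tilde v}{\partial g_i}=\frac1{an}(\hat\Sigma_{\tilde v}+2t')^{-1}\psi(x_i).
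$$

This derivative is bounded, so Gaussian integration by parts applies:

$$
\mathbb E_g\langle\tilde v,\xi\rangle=\frac1{an}\mathbb E_g\operatorname{Tr}\big[\hat\Sigma(\hat\Sigma_{\tilde v}+2t')^{-1}\big]\le\frac1{an}\mathbb E_g\Big[d_{2t'}(\hat\Sigma_{\tilde v})+\frac{\operatorname{Tr}(\hat\Sigma-\hat\Sigma_{\tilde v})}{2t'}\Big].
$$

By (3), $\operatorname{Tr}(\hat\Sigma-\hat\Sigma_{\tilde v})\le3b^2\hat J_{t'}(\tilde v)$. Also $3b^2/(2ant')\le a$. The right side is therefore at most $d_t(\hat\Sigma)/(an)+a\mathbb E_g\hat J_{t'}(\tilde v)$. Averaging over the covariates and using the concavity of $d_t$, we obtain

$$
\mathbb E\max_v\big[\langle v,\xi\rangle-a\hat J_{t'}(v)\big]\le\frac{\mathcal N_\psi(t)}{an}.
$$

Let $B=t'/\nu\ge1$. Convexity of $H$ gives $\hat J_{t'}(v/B)\le\hat J_\nu(v)/B$. Hence

$$
\mathbb E\max_v\big[\langle v,\xi\rangle-a\hat J_\nu(v)\big]\le\frac{B\mathcal N_\psi(t)}{an}=2a^{-3}\mathcal V .
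$$

By Lemma C.1, $\mathbb E\sup_{J(v)\le\theta}\hat J_\nu(v)\le\theta+2\mathcal R(\theta)$. The Gaussian comparison in the same lemma now gives

$$
\mathcal R(\theta)\le\tfrac32\big[a\theta+2a\mathcal R(\theta)+2a^{-3}\mathcal V\big].
$$

Since $3a\le1/2$, the claim follows. ∎

**Proposition A.3.** Let $\hat v$ minimize $\mathcal O(v)=P_n\rho_\tau(y-f_v(x))+\nu\|v\|^2$. Suppose that a fixed vector $v_0$ and a number $A$ satisfy one of the following conditions.

(i) $\mathsf H(f_{v_0}-f^*)+\nu\|v_0\|^2\le A$.

(ii) $\nu v_0=\mathbb E_x[(f^*-f_{v_0})\psi]$ and $B_0+b^2B_0^2/\nu\le A$, where $B_0=\|f_{v_0}-f^*\|_\rho^2$.

There is a constant $C_0=C_0(c_1,c_2)\ge1$ such that, for every $s\ge1$, with probability at least $1-e^{-s}$,

$$
J(\hat v-v_0)\le\theta:=C_0\Big(A+\mathcal V+\frac sn+\frac{b^2s^2}{\nu n^2}\Big)\qquad\text{and}\qquad\Delta(f_{\hat v})\le6c_1\theta .
$$

*Proof.* If $J(v)\le\theta$, then (3) gives

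$$
\|f_v\|_\infty\le U:=b\sqrt{\theta/\nu},\qquad\|f_v\|_\rho^2\le(2+U)\theta.\tag{5}
$$

Define

$$
Z=\sup_{J(v)\le\theta}(P-P_n)\big[\rho_\tau(y-f_{v_0+v})-\rho_\tau(y-f_{v_0})\big].
$$

Lemma C.1 gives $\mathbb EZ\le2\mathcal R(\theta)$. The definition of $\theta$ gives $s/n\le\theta/C_0$ and $Us/n\le\theta/\sqrt{C_0}$. By Lemmas A.2 and C.2, with probability at least $1-e^{-s}$,

$$
Z\le\big(12a+24a^{-3}C_0^{-1}+\sqrt6\,C_0^{-1/4}+3C_0^{-1/2}\big)\theta\le c_2\theta/4 .
$$

For the last step we first take $a$ small and then take $C_0$ large.

Now let $J(v)=\theta$. Under (i), $\nu|\langle v_0,v\rangle|\le\sqrt{A\theta}$. Under (ii), (5) and $B_0U\le\sqrt{A\theta}$ give

$$
\nu|\langle v_0,v\rangle|=|\langle f^*-f_{v_0},f_v\rangle_\rho|\le\sqrt{(2A+\sqrt{A\theta})\theta}.
$$

Both bounds are at most $\sqrt3\,C_0^{-1/4}\theta$. In both cases $\mathsf H(f_{v_0}-f^*)\le A$, so (3) gives $\mathsf H(f_{v_0+v}-f^*)\ge\mathsf H(f_v)/2-A$. Using (4) and $c_2\le\min\{1,c_1\}$, we find that for large $C_0$,

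$$
\mathcal O(v_0+v)-\mathcal O(v_0)\ge\frac{c_2}2\theta-3c_1A-Z-2\nu|\langle v_0,v\rangle|>0 .
$$

By convexity, $\mathcal O\le\mathcal O(v_0)$ on the segment from $v_0$ to $\hat v$. This segment therefore contains no point $v_0+v$ with $J(v)=\theta$, so $J(\hat v-v_0)\le\theta$. Finally, (3) and (4) give $\Delta(f_{\hat v})\le2\sqrt2c_1(\theta+A)\le6c_1\theta$. ∎

### A.3 Random Feature Error

Let $\mathcal I(\lambda)=\int_\lambda^\infty\mathcal N_\infty(t)\,dt/t$. For $t\ge\lambda$ we have $\mathcal N_\infty(t)\ge(\lambda/t)\mathcal N_\infty(\lambda)$. Hence

$$
\mathcal N_\infty(\lambda)\le\mathcal I(\lambda)\lesssim\lambda^{-\alpha}.\tag{6}
$$

Assumption 3.5 is used only through (6), at the working value of $\lambda$.

**Lemma A.4.** If $M\ge2\mathcal I(\lambda)+2\log(1+\kappa^2/\lambda)$, then $\mathbb E(L_M+t)^{-1}\preceq2(L+t)^{-1}$ for all $t\ge\lambda$. In particular, $M\ge C\lambda^{-\alpha}$ suffices.

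*Proof.* The hypothesis at $\lambda$ implies the hypothesis at every larger value, so we may take $t=\lambda$. Define

$$
G_j=\Big(\sum_{i\le j}\phi_{\omega_i}\otimes\phi_{\omega_i}+M\lambda\Big)^{-1},\qquad p(a)=1+\sup_\omega\langle\phi_\omega,(aL+M\lambda)^{-1}\phi_\omega\rangle .
$$

Let $a_0=0$ and $a_{j+1}=a_j+1/p(a_j)$. We prove by induction that $\mathbb EG_j\preceq\bar G_j:=(a_jL+M\lambda)^{-1}$. This is an equality for $j=0$.

Write $\varphi=\phi_{\omega_{j+1}}$. The Sherman–Morrison formula gives

$$
\langle f,G_{j+1}f\rangle=\min_{z\in\mathbb R}\big\{\langle f-z\varphi,G_j(f-z\varphi)\rangle+z^2\big\}.
$$

Since $\varphi$ is independent of $G_j$, moving the expectation over $G_j$ inside the minimum yields

$$
\mathbb E\langle f,G_{j+1}f\rangle\le\langle f,\bar G_jf\rangle-\mathbb E\frac{\langle\bar G_jf,\varphi\rangle^2}{1+\langle\varphi,\bar G_j\varphi\rangle}\le\Big\langle f,\Big(\bar G_j-\frac{\bar G_jL\bar G_j}{p(a_j)}\Big)f\Big\rangle\le\langle f,\bar G_{j+1}f\rangle .
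$$

The last step applies $1-z\le(1+z)^{-1}$ to commuting operators. This completes the induction.

The function $p$ is nonincreasing, so

$$
\int_{a_j}^{a_{j+1}}p(a)\,da\ge\frac{p(a_{j+1})}{p(a_j)}\ge1+\log\frac{p(a_{j+1})}{p(a_j)} .
$$

We have $a_M\le M$, and the substitution $t=M\lambda/a$ gives $\int_0^M(p(a)-1)\,da=\mathcal I(\lambda)$. Summing over $j<M$ gives

$$
a_M+\mathcal I(\lambda)\ge M-\log p(0)\ge M-\log(1+\kappa^2/\lambda).
$$

Thus $a_M\ge M/2$, and $\mathbb E(L_M+\lambda)^{-1}=M\,\mathbb EG_M\preceq(L/2+\lambda)^{-1}\preceq2(L+\lambda)^{-1}$. ∎

Let $u_\lambda=(C_M+\lambda)^{-1}S_M^*f^*$ be the population ridge coefficient. It satisfies

$$
f^*-S_Mu_\lambda=\lambda(L_M+\lambda)^{-1}f^*,\qquad\lambda u_\lambda=S_M^*(f^*-S_Mu_\lambda).\tag{7}
$$

**Lemma A.5.** Let $\lambda\le1$, $s\ge1$ and $M\ge Cs\lambda^{-\beta}$. With probability at least $1-4e^{-s}$,

$$
\begin{aligned}
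\|S_Mu_\lambda-f^*\|_\rho^2+\lambda\|u_\lambda\|^2&\lesssim s\lambda^{2r}&&\text{if } r\le1/2,\\
\|S_Mu_\lambda-f^*\|_\rho^2&\lesssim\lambda^{2r}&&\text{if } r>1/2.
\end{aligned}
$$

*Proof.* **Case $r\le1/2$.** By (7), the left side equals $\lambda\langle f^*,(L_M+\lambda)^{-1}f^*\rangle$. Form $k=\lceil s\rceil$ disjoint groups of $\lfloor M/k\rfloor$ features. For the operator $L'$ built from one group, Lemma A.4 gives

$$
\mathbb E\,\lambda\langle f^*,(L'+\lambda)^{-1}f^*\rangle\le2R^2\lambda^{2r}.
$$

By Markov's inequality and independence, with probability at least $1-e^{-s}$ this quantity is at most $2eR^2\lambda^{2r}$ for some group. The claim follows from $L_M+\lambda\succeq(L'+\lambda)/(2k)$.

**Case $r>1/2$.** We follow the interpolation approach of Rudi & Rosasco (2017), applied to a fixed vector.

First, $L+\lambda\preceq2(L_M+\lambda)$ with probability at least $1-2e^{-s}$. For $\gamma>0$ this follows from Lemma C.4, because $\beta>\alpha$. For $\gamma=0$, apply Lemma C.3 to $(L+\lambda)^{-1/2}(\phi_\omega\otimes\phi_\omega)(L+\lambda)^{-1/2}$. Its Hilbert–Schmidt norm is $l_\lambda(\omega)\le\mathcal N_\infty(\lambda)$, with second moment at most $Q^2\mathcal N_\infty(\lambda)$.

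Put $g=(L+\lambda)^{-1}f^*$. Then $(L_M+\lambda)^{-1}f^*=g+(L_M+\lambda)^{-1}(L-L_M)g$. On the event above, (7) therefore gives

$$
\|S_Mu_\lambda-f^*\|_\rho\le R\lambda^r+\sqrt{2\lambda}\,\Big\|\frac1M\sum_i\zeta(\omega_i)-\mathbb E\zeta\Big\|_\rho,\qquad\zeta(\omega)=\langle\phi_\omega,g\rangle(L+\lambda)^{-1/2}\phi_\omega .
$$

The operator $T=\mathbb E[l_\lambda(\omega)\,\phi_\omega\otimes\phi_\omega]$ satisfies $\|T\|\le\kappa^2\mathcal N(\lambda)$ and $T\preceq\mathcal N_\infty(\lambda)L$. Operator monotonicity of $z^{2-2r}$ gives $T\preceq\|T\|^{2r-1}(\mathcal N_\infty(\lambda)L)^{2-2r}$. Since $\|L^{1-r}g\|_\rho\le R$,

$$
\mathbb E\|\zeta\|_\rho^2=\langle g,Tg\rangle\lesssim\lambda^{-\gamma(2r-1)-\alpha(2-2r)}=\lambda^{2r-1-\beta}.
$$

Hölder's inequality gives $|\langle\phi_\omega,g\rangle|\le R\|(L+\lambda)^{r-1}\phi_\omega\|_\rho\le R\kappa^{2r-1}l_\lambda(\omega)^{1-r}$. Hence

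$$
\|\zeta\|_\rho^2\lesssim\lambda^{-\alpha(3-2r)}\le\lambda^{2r-1-2\beta}.
$$

By Lemma C.3, the centered average has norm $\lesssim\lambda^{r-1/2}$ with probability at least $1-2e^{-s}$. ∎

### A.4 Tempering Error

In this subsection $2r+\gamma<1$, the map $\psi$ is given by (2), and $M\ge C\varepsilon_n^{-\alpha/(2r)}$. Sums over $k$ run from $0$ to $\bar k$. An unmarked expectation is over the features, the first $m$ covariates and an independent point $x$.

Put $\lambda=t_{\bar k}$. Since $\varepsilon_n\lesssim n^{-2r}$, we have $\lambda^{2r}\asymp\varepsilon_n$. The choice (1) ensures that

$$
\sum_kt_k^{2r-\gamma}\lesssim n\varepsilon_n^2 .\tag{8}
$$

Indeed, up to a constant, the sum is at most $n^{\gamma-2r}$ if $2r>\gamma$, at most $\log n$ if $2r=\gamma$, and at most $\lambda^{2r-\gamma}\asymp n\lambda^{4r}$ if $2r<\gamma$.

Let $u=u_\lambda$ and $\Gamma=\langle f^*,(L_M+\lambda)^{-2r}f^*\rangle$. Lemma A.4 and the formula $z^{-2r}=c_r\int_0^\infty t^{-2r}(z+t)^{-1}dt$ bound $\mathbb E\Gamma$. Together with spectral calculus, this gives

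$$
\mathbb E\Gamma\le2R^2,\qquad\|S_Mu-f^*\|_\rho^2\le\lambda^{2r}\Gamma,\qquad u^\top C_M^{1-2r}u\le\Gamma.\tag{9}
$$

Define

$$
e_k(x)=t_k\,u^\top(\hat C+t_k)^{-1}\phi_M(x),\qquad W(x)=\sum_kt_k^{2r}\min\{\ell_k(x),1\},\qquad Y(x)=\sum_kt_k^{-2r}e_k(x)^2\,\mathbf 1\{\ell_k(x)\le1\}.
$$

**Lemma A.6.** We have $\mathbb EW\lesssim\varepsilon_n^2$ and $\mathbb EY\lesssim1$.

*Proof.* Let $C'=\hat C+m^{-1}\phi_M(x)\phi_M(x)^\top$. Given the features, $C'$ is a symmetric function of $m+1$ i.i.d. points, with mean $\frac{m+1}mC_M$. The Sherman–Morrison formula gives

$$
(C'+t_k)^{-1}\phi_M(x)=\frac{(\hat C+t_k)^{-1}\phi_M(x)}{1+\ell_k(x)} .
$$

By exchangeability and the concavity of $d_t$,

$$
\mathbb E\min\{\ell_k,1\}\le2\,\mathbb E\frac{\ell_k}{1+\ell_k}=\frac2{m+1}\mathbb E\,d_{t_k}(C')\le\frac2m\mathbb E\mathcal N_M(t_k)\le\frac2m\mathcal N(t_k).
$$

Together with (8), this proves the first claim.

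Exchangeability also gives

$$
\mathbb E\big[e_k^2\mathbf 1\{\ell_k\le1\}\big]\le4t_k^2\,\mathbb E\big(u^\top(C'+t_k)^{-1}\phi_M(x)\big)^2\le4t_k^2\,\mathbb E\,u^\top C'(C'+t_k)^{-2}u .
$$

For $\mu\ge0$, summing the geometric series over $t_k\le\mu$ and over $t_k>\mu$ shows that

$$
\sum_k\frac{t_k^{2-2r}\mu}{(\mu+t_k)^2}\lesssim\mu^{1-2r}.
$$

Hence $\mathbb EY\lesssim\mathbb E\,u^\top(C')^{1-2r}u$. The vector $u$ depends only on the features, and $z^{1-2r}$ is operator concave. Conditional Jensen and (9) give $\mathbb EY\lesssim\mathbb E\,u^\top C_M^{1-2r}u\lesssim1$. ∎

**Lemma A.7 (Approximation).** The vector $v_0=\hat C^{1/2-r}u$ satisfies

$$
\mathbb E\big[\mathsf H(v_0^\top\psi-f^*)+\varepsilon_n\|v_0\|^2\big]\lesssim\varepsilon_n .
$$

*Proof.* Operator concavity and (9) give $\mathbb E\|v_0\|^2\le2R^2$. By (2),

$$
v_0^\top\psi(x)=(S_Mu)(x)-e_{k(x)}(x).
$$

If $k(x)=\bar k$, then $H(e_{\bar k})\le e_{\bar k}^2\le\varepsilon_nt_{\bar k}^{-2r}e_{\bar k}^2$. If $k(x)=k<\bar k$, then $\ell_k(x)\le1<\ell_{k+1}(x)$. In that case $t_k^{2r}\le2W(x)$ and

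$$
H(e_k)\le|e_k|\le\varepsilon_nt_k^{-2r}e_k^2+\varepsilon_n^{-1}t_k^{2r}.
$$

In both cases $H(e_{k(x)}(x))\le\varepsilon_nY(x)+2W(x)/\varepsilon_n$. The claim follows from Lemma A.6, (3) and (9). ∎

**Lemma A.8 (Complexity).** We have $\sup_x\|\psi(x)\|^2\lesssim nt_0^{2r}$. If $t_0^{2r}\le t\lesssim t_0^{2r}$, then $\mathbb E[t\mathcal N_\psi(t)]\lesssim n\varepsilon_n^2$.

*Proof.* Write $\psi=G\phi_M+\chi$ with $G=\hat C^{r+1/2}(\hat C+t_0)^{-1}$. Then $\|G\|^2\le t_0^{2r-1}$. For $\mu\ge0$ and $j\le\bar k$, we claim that

$$
\mu^{1+2r}\Big(\frac1{\mu+t_j}-\frac1{\mu+t_0}\Big)^2\le3\sum_{k\le j}\frac{t_k^{2r}}{\mu+t_k}.
$$

There are three cases.

- If $\mu\le t_j$, the left side is at most $t_j^{2r}/(\mu+t_j)$.
- If $\mu\ge t_0$, it is at most $\mu^{2r-1}t_0^2/(\mu+t_0)^2\le t_0^{2r}/(\mu+t_0)$.
- Otherwise $t_k/2\le\mu\le t_k$ for some $k<j$, and it is at most $\mu^{2r-1}\le3t_k^{2r}/(\mu+t_k)$.

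Apply this inequality to the eigenvalues of $\hat C$ with $j=k(x)$. Since $\ell_k(x)\le1$ for $k\le k(x)$, we get $\|\chi(x)\|^2\le3mW(x)$.

The first claim follows from $W\lesssim t_0^{2r}$ and $\|G\phi_M\|^2\le\kappa^2t_0^{2r-1}=mt_0^{2r}$. For the second, Lemma A.1 gives

$$
t\mathcal N_\psi(t)\le2t\mathcal N_M(t_0)+6m\,\mathbb E_xW .
$$

By Lemma A.6 and (8), its expectation is $\lesssim t_0^{2r-\gamma}+n\varepsilon_n^2\lesssim n\varepsilon_n^2$. ∎

### A.5 Proofs of Theorems 3.8 and 3.10 and Corollary 3.12

*Proof of Theorem 3.8.* Let $\lambda=\lambda_n$ and $t=\max\{\lambda,\kappa^2/n\}$. The variables $l_t(\omega_i)$ have mean $\mathcal N(t)$ and lie in $[0,\mathcal N_\infty(\lambda)]$. By Lemmas A.1 and C.3, with probability at least $1-2e^{-s}$,

$$
\mathcal N_M(t)\lesssim\mathcal N(t)+1\lesssim t^{-\gamma}.
$$

Condition on features for which this bound and Lemma A.5 hold. Apply Proposition A.3 with $\psi=\phi_M$, $b=\kappa$, $\nu=\lambda$ and $v_0=u_\lambda$. For $r\le1/2$, condition (i) holds with $A\lesssim s\lambda^{2r}$. For $r>1/2$, (7) shows that condition (ii) holds with $A\lesssim\lambda^{2r}+\lambda^{4r-1}\lesssim\lambda^{2r}$.

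If $2r+\gamma\ge1$, then $t\asymp\lambda$ and $\mathcal V\lesssim\lambda^{-\gamma}/n=\lambda^{2r}$. Otherwise $t\asymp1/n$ and $\mathcal V\lesssim n^{\gamma-2}/\lambda=\lambda^{2r}$. In both cases $1/n$ and $1/(\lambda n^2)$ are at most $\lambda^{2r}$. Hence $\theta\lesssim s^2\lambda^{2r}$, which proves the risk bound. The total failure probability is at most $7e^{-s}\le\delta$.

If $r\ge1/2$, then $U\lesssim s$ in (5), so $\|S_M(\hat u_\lambda-u_\lambda)\|_\rho^2\lesssim s^3\lambda^{2r}$. Together with Lemma A.5, this gives the $L^2$ bound. ∎

*Proof of Theorem 3.10.* Condition on the features and the first $m$ covariates. Apply Proposition A.3(i) to the other $n-m$ observations, with $\nu=\varepsilon_n$ and with $v_0$ from Lemma A.7. By Lemma A.8 and $\varepsilon_n\lesssim t_0^{2r}$, we may take $b^2\asymp nt_0^{2r}$ and $t=Ct_0^{2r}$.

Integrating the tail bound over $s$ and removing the conditioning gives

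$$
\mathbb E\Delta(f^{\rm T}_{M,D})\lesssim\mathbb E\big[\mathsf H(v_0^\top\psi-f^*)+\varepsilon_n\|v_0\|^2\big]+\frac{\mathbb E[t\mathcal N_\psi(t)]}{n\varepsilon_n}+\frac1n+\frac{t_0^{2r}}{n\varepsilon_n}.
$$

Each term is $\lesssim\varepsilon_n$, by Lemmas A.7 and A.8, (1) and (8). ∎

*Proof of Corollary 3.12.* The new features represent the same kernel and are bounded by $\sqrt2\kappa$. For them,

$$
\mathcal N_\infty(2^k\lambda)\le2\mathcal N(2^k\lambda)/w_k\lesssim2^{-k\gamma/2}\lambda^{-\gamma}.
$$

Summing over $k$ gives (6) with $\alpha=\gamma$. The last assertion follows from $\varepsilon_n\gtrsim n^{-2r/(2r+\gamma)}$. ∎

## Appendix B. Proofs of the Lower Bounds

Parts (a) and (c) use the following construction. Let $\mathcal X$ be finite, with masses $p_j>0$, and choose $0\le\mu_j\le p_j$. Let $\omega$ be a vector of independent random signs, and set $\phi(j,\omega)=\sqrt{\mu_j/p_j}\,\omega(j)$.

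Then $|\phi|\le1$, and $L$ is diagonal with eigenvalues $\mu_j$. Moreover,

$$
\mathcal N_\infty(t)=\mathcal N(t)=\sum_j\frac{\mu_j}{\mu_j+t}\le\frac1t,\qquad\|L^{-r}f\|_\rho^2=\sum_{j:\mu_j>0}p_jf(j)^2\mu_j^{-2r},
$$

where the second identity is for $f$ vanishing on the points with $\mu_j=0$. Every instance below has $\mathcal N(t)\le2t^{-\gamma}$. It follows that $\mathcal N_\infty(t)\le2t^{-\alpha}$ for all $\alpha\in[\gamma,1]$. Any unused mass is placed on one point where $\phi=f^*=0$.

### B.1 Proof of Theorem 3.11(a)

Take unit-variance Gaussian noise with $\tau$-quantile zero. Let $f^*(j)=\sigma_jz_j$, with uniformly random signs $\sigma_j$ and heights $z_j>0$ satisfying

$$
p_j\min\{z_j^2,1\}\le\frac1{2n},\qquad\sum_jp_jz_j^2\mu_j^{-2r}\le1.\tag{10}
$$

Consider two models that differ only in $\sigma_j$. Their Hellinger affinity for one observation is $1-p_j(1-e^{-z_j^2/2})\ge1-1/(2n)$. For $n$ observations it is at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Thus $\sigma_j\hat f(j)\le0$ with average probability at least $1/16$.

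Let $\Lambda=\sum_jp_jH(z_j)$. The variable $\sum_jp_jH(z_j)\mathbf 1\{\sigma_j\hat f(j)\le0\}$ lies in $[0,\Lambda]$ and has mean at least $\Lambda/16$. It is therefore at least $\Lambda/32$ with probability at least $1/32$. By (4), some choice of signs satisfies

$$
\mathbb P\big(\Delta(\hat f)\ge c_2\Lambda/32\big)\ge1/32 .
$$

Direct substitution verifies (10) for each of the following choices.

**Classical rate.** Take $d=\lfloor n^{\gamma/(2r+\gamma)}\rfloor$ points with $p_j=1/d$, $\mu_j=n^{-1/(2r+\gamma)}$ and $z_j^2=d/(2n)$. Then $\mathcal N(t)\le d(\mu_1/t)^\gamma\le t^{-\gamma}$ and $\Lambda\asymp n^{-2r/(2r+\gamma)}$.

**The range $2r+\gamma<1$.** Take $d=\lfloor n^\gamma\rfloor$ points with $p_j=\mu_j=1/(2n)$ and $z_j^2=n^{1-2r-\gamma}\ge1$. Then $\mathcal N(t)\le t^{-\gamma}$ and $\Lambda\asymp dz_1/n\asymp n^{-(1+2r-\gamma)/2}$. Replacing $H(z_j)$ by $z_j^2$ in the argument above gives the $L^2$ lower bound $dz_1^2/n\asymp n^{-2r}$.

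**The line $2r=\gamma<1/2$.** Index the points by the integers $j$ with $(2n)^\gamma\le j\le n^{(1+2\gamma)/4}$. Take

$$
p_j=\frac1{2n},\qquad\mu_j=j^{-1/\gamma},\qquad z_j=\frac1j\sqrt{\frac n{\log n}} .
$$

Then $\mathcal N(t)\le\int_0^\infty(1+tz^{1/\gamma})^{-1}dz\le2t^{-\gamma}$. For large $n$, all $z_j\ge1$, and the source sum is $\sum_j1/(2j\log n)\le1$. Finally,

$$
\Lambda\asymp(n\log n)^{-1/2}\sum_j\frac1j\asymp\sqrt{\log n/n}.
$$

The three choices cover all cases of (1). ∎

### B.2 Proof of Theorem 3.11(b)

Let $\mathcal X$ be a single point. Let $\omega$ be Bernoulli with mean $p=1/(2M)$, and put $\mu=p^{1/\alpha}$, $\phi=\sqrt{\mu/p}\,\omega$ and $f^*=\mu^r$. Use the Gaussian noise of Section B.1.

Then $L=\mu$, $\mathcal N(t)\le t^{-\gamma}$ and $\mathcal N_\infty(t)\le p^{-1}(\mu/t)^\alpha=t^{-\alpha}$. With probability at least $1/2$, all $M$ features vanish. Every predictor of the stated form is then zero, and its excess risk is $\gtrsim\mu^{2r}\asymp M^{-2r/\alpha}$. ∎

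### B.3 Proof of Theorem 3.11(c)

Put $\eta=\lambda_n^{2r}$, $d=\lfloor n^\gamma\rfloor$ and $T=1/(n\lambda_n)$. Then $d\to\infty$, $T\to\infty$ and $\eta/2\le Td/n\le\eta$.

Let $C_1$ be a large absolute constant. If $M\le C_1d$, part (b) gives the result, since $M^{-2r/\alpha}\gtrsim n^{-2r}\ge\eta$. From now on assume $M>C_1d$.

**The problem.** Use points $1,\dots,d$ with $p_j=\mu_j=1/n$. Add a point $0$ with $p_0=1-d/n\ge1/2$ and $\mu_0=p_0\mu$. Here $\mu=\vartheta\lambda_n$, and the constant $\vartheta\in(0,1)$ is chosen below. Let $f^*=\mu^r\mathbf 1\{x=0\}$.

The noise is independent of $x$. It is negative with probability $\tau$ and positive otherwise. Independently of its sign, its absolute value is an equal mixture of the uniform laws on $[0,1]$ and $[T,2T]$. This problem belongs to $\mathcal P$.

**Five events.** Let $n_j$ be the number of observations at $j$. Let $I$ be the set of points $j\ge1$ that are observed exactly once and whose response is at least $T$. For large $n$, the following hold simultaneously with probability at least $1/2$.

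1. Every $f$ with $f(0)=0$ equals $S_Mu$ for some $u$ with $\|u\|^2\le2\sum_jf(j)^2$. By Lemma C.5, this has probability tending to one.

2. $|I|\ge(1-\tau)d/6$. Indeed, $\mathbb P(j\in I)\to(1-\tau)/(2e)$, and for $j\ne j'$ the probability $\mathbb P(j,j'\in I)$ tends to the square of this number. By Chebyshev's inequality, the event has probability tending to one.

3. $\sum_{j\ge1}n_j^2\le20d$. Since $\mathbb En_j^2\le2$, this has probability at least $0.9$.

4. $n^{-1}\sum_{i:x_i=0}(\tau-\mathbf 1\{y_i\le0\})\le2\mu^r$. The left side has mean at most $\mu^r$ and variance at most $1/n=o(\mu^{2r})$, so the probability tends to one.

5. $\lambda_n\|\hat u_{\lambda_n}\|^2\le C_2\eta$, with $C_2$ independent of $\vartheta$. This has probability at least $0.95$ by Proposition A.3(i), applied with $v_0=0$, $A=\eta$, $b=1$, $t=1/n$, $s=3$ and $\mathcal N_M(t)\le d+1$.

Work on these events. Fix $\lambda>0$ and write $\hat f=f_{M,D,\lambda}$. If $\hat f(0)\notin[\mu^r/2,2\mu^r]$, then (4) gives $\Delta(\hat f)\gtrsim\mu^{2r}=\vartheta^{2r}\eta$, as required.

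**Large penalties.** Let $\lambda\ge\lambda_n$. The norm of a ridge-penalized minimizer is nonincreasing in the penalty. By event 5,

$$
\hat f(0)^2\le\mu\|\hat u_{\lambda_n}\|^2\le C_2\vartheta^{1-2r}\mu^{2r}<\mu^{2r}/4
$$

for small $\vartheta$. The preceding observation then applies.

**Small penalties.** Let $\lambda<\lambda_n$ and $\hat f(0)\in[\mu^r/2,2\mu^r]$. Define the empirical gain

$$
\mathcal G(f)=P_n\big[\rho_\tau(y)-\rho_\tau(y-f(x))\big].
$$

Compare $\hat f$ with the function $(\tau T/4)\mathbf 1_I$. Events 1 and 2 give

$$
\mathcal G(\hat f)\ge\frac{\tau^2T|I|}{4n}-2\lambda_n|I|\frac{\tau^2T^2}{16}=\frac{\tau^2T|I|}{8n}\ge c_3\eta,
$$

where $c_3>0$ depends only on $\tau$.

By convexity of $\rho_\tau$ and event 4, the observations at $0$ contribute at most $4\vartheta^{2r}\eta$ to the gain. For small $\vartheta$, this is at most $c_3\eta/2$. Each observation at a point $j\ge1$ contributes at most

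$$
n^{-1}\min\{|\hat f(j)|,2T\}\le n^{-1}\sqrt{2T|\hat f(j)|}.
$$

The Cauchy–Schwarz inequality and event 3 now give

$$
\frac{c_3\eta}2\le\frac1n\Big(40dT\sum_{j\ge1}|\hat f(j)|\Big)^{1/2}\le\Big(\frac{40\eta}n\sum_{j\ge1}|\hat f(j)|\Big)^{1/2}.
$$

Thus $n^{-1}\sum_{j\ge1}|\hat f(j)|\gtrsim\eta$. Since $H(z)\ge|z|-1$ and $d/n=o(\eta)$, (4) gives $\Delta(\hat f)\gtrsim\eta$. ∎

## Appendix C. Technical Lemmas

The following results are standard. The function classes to which we apply them are continuously indexed by compact subsets of $\mathbb R^M$, so all suprema are measurable. Throughout, $s\ge1$.

**Lemma C.1 (Ledoux & Talagrand, 1991).** For a class $\mathcal F$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_i\sigma_if(x_i,y_i)$.

- For either sign, $\mathbb E\sup_f\pm(P-P_n)f\le2\mathfrak R(\mathcal F)$.
- Composing each coordinate with a 1-Lipschitz map does not increase $\mathfrak R$.
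- $\mathfrak R(\mathcal F)$ is at most $\sqrt{\pi/2}$ times the same average with standard Gaussian multipliers.

**Lemma C.2 (Bousquet, 2002).** Suppose that $|f|\le U$ and $Pf^2\le\sigma^2$ for all $f\in\mathcal F$, and let $Z=\sup_f(P-P_n)f$. With probability at least $1-e^{-s}$,

$$
Z\le2\mathbb EZ+\sigma\sqrt{2s/n}+3Us/n .
$$

**Lemma C.3 (Rudi & Rosasco, 2017, Proposition 2).** Let $\zeta_1,\dots,\zeta_M$ be i.i.d. in a separable Hilbert space, with $\|\zeta_1\|\le U$ and $\mathbb E\|\zeta_1\|^2\le\sigma^2$. With probability at least $1-2e^{-s}$,

$$
\Big\|\frac1M\sum_i\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{4Us}M+2\sigma\sqrt{\frac sM}.
$$

**Lemma C.4 (from Rudi & Rosasco, 2017, Proposition 6).** Let $0<\lambda\le1$. There is an absolute constant $C$ such that, if

$$
M\ge C\big(1+\mathcal N_\infty(\lambda)\big)\big(s+\log(8\kappa^2/\lambda)\big),
$$

then $L+\lambda\preceq2(L_M+\lambda)$ with probability at least $1-e^{-s}$. The cited result assumes $\lambda\le\|L\|$; for larger $\lambda$ the conclusion holds deterministically.

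**Lemma C.5 (from Vershynin, 2018, Theorem 4.6.1).** Let $\Xi$ be a $k\times M$ matrix of independent random signs. There is an absolute constant $C$ such that $M\ge Ck$ implies $\Xi\,\Xi^\top\succeq(M/2)I$ with probability at least $1-2e^{-k}$.
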